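# Residual Variance Estimation in High Dimension: A Sharp Sample Size Threshold for the Gamma Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gamma test estimates the residual variance by extrapolating nearest neighbor output differences to zero distance. We study it when the dimension $n$ grows, the sample size is $M=n^{\tau+o(1)}$ and the number of neighbors is fixed. The input coordinates are i.i.d., symmetric and sub-Gaussian, with a density and kurtosis $\mu$. The noise is sub-Gaussian.

In homoscedastic linear models, the test is consistent when $\tau>(1+\mu)/2$. This exponent is $7/5$ on the unit cube and $2$ for Gaussian inputs. Our main result is a matching lower bound under Gaussian noise. Below the threshold, no function of the inputs and of the output statistics used by the test can tell pure noise from a noiseless linear function. Above it, no such function improves the worst-case error exponent of the test.

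For nonlinear and heteroscedastic models with a fixed number of relevant inputs, we find the limit of the test above the threshold. It can be negative. In these models, projecting the inputs onto a sphere gives convergence to the linear residual variance for every $\tau>1$.

*Key words:* residual variance, Gamma test, nearest neighbor, hubness, high dimension, minimax lower bound

## 1 Introduction

The residual variance is the smallest mean squared error that any predictor can reach in a regression problem. Liitiäinen, Verleysen, Corona and Lendasse [11] compare four nearest neighbor estimators of it. They expect the Gamma test [16] to converge unusually fast in nearly linear problems, but prefer their modified 1-NN estimator on theoretical grounds. They close by proposing sparse high-dimensional data for further study, and suggest that both methods do well there.

The theory of these estimators concerns a fixed dimension [4,7,10], as do recent improvements of the minimax rates [1,6]. The resulting bias bounds are powers of $M^{-1/n}$ and give no information when $M$ is polynomial in $n$. In that regime, estimators designed for linear models with isotropic inputs need only about $\sqrt n$ samples [5,8]. We know of no corresponding analysis of the Gamma test.

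This paper has two goals. The first is to find the sample size that the Gamma test needs, and to prove that no other use of its statistics needs polynomially fewer samples. For the inputs described in the abstract and homoscedastic linear models, the answer is $n^{(1+\mu)/2+o(1)}$. The second goal is to identify what the test estimates when the model is nonlinear or heteroscedastic.

The obstacle is the presence of hubs, points that are neighbors of very many others. Hubs and their relation to fluctuations of the norm are well known [12,14]. Their effect on graph-based two-sample tests is studied in [18] and, for Gaussian samples of growing dimension, in [3]. We need a further property: no linear combination of the neighbor ranks can cancel the hubs. This is what makes the lower bound apply to every way of extrapolating.

Section 2 states the problem, and Section 3 analyzes neighbor distances and hubs. Section 4 contains the results on estimators, with the main lower bound in Theorem 9. Examples follow in Section 5.

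## 2 Residual Variance Estimation in High Dimension

### 2.1 Statement of the Problem

Let $\xi$ be a fixed symmetric sub-Gaussian variable with a density and unit variance. Put $\mu=E\xi^4>1$. The coordinates of $X_1,\dots,X_M\in\mathbb R^n$ are independent copies of $\xi$. Throughout, $n\to\infty$ and $\log M/\log n\to\tau\in(0,\infty)$. The outputs are

$$Y_i=m(X_i)+\sigma(X_i)^{1/2}r_i .$$

The $r_i$ are i.i.d., independent of the inputs, and have a fixed centered sub-Gaussian law of unit variance. The residual variance is $V=E\sigma(X_1)$. We consider two models.

* **(M1)** $m(x)=w^Tx$ with $\|w\|\le2$, and $\sigma\equiv V\in[0,1]$. Both $w$ and $V$ may depend on $n$.
* **(M2)** $m$ and $\sigma$ are fixed measurable functions of the first $d$ coordinates, with $d$ fixed, and have at most polynomial growth.

Let $N[i,k]$ be the index of the $k$-th Euclidean nearest neighbor of $X_i$. Fix $l\ge2$, and for $k\le l$ define

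$$\gamma_k=\frac1{2M}\sum_i(Y_i-Y_{N[i,k]})^2,\qquad \delta_k=\frac1M\sum_i\|X_i-X_{N[i,k]}\|^2 .$$

The 1-NN estimator is $\gamma_1$. The modified 1-NN estimator is

$$\hat V_{\rm mod}=\frac1M\sum_i(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]}).$$

The Gamma test is the intercept of the least squares line through the points $(\delta_k,\gamma_k)$. With $\bar\delta$ the average of the $\delta_k$,

$$\hat V_\Gamma=\sum_kc_k^*\gamma_k,\qquad c_k^*=\frac1l+\frac{\bar\delta(\bar\delta-\delta_k)}{\sum_{k'}(\delta_{k'}-\bar\delta)^2}. \tag{1}$$

In particular, $\sum c_k^*=1$ and $\sum c_k^*\delta_k=0$. A common shift and scaling of the coordinates changes none of the three estimators, so uniform inputs on $[0,1]^n$ are covered.

The results are expressed through

$$\kappa=\frac{\mu-1}{\mu+3},\qquad \theta=\frac1{1+\mu}=\frac{1-\kappa}{2(1+\kappa)},\qquad \rho_n=n^{1/2}M^{-\theta}.$$

Thus $\rho_n\to0$ if $\tau>(1+\mu)/2$, and $\rho_n\to\infty$ if $\tau<(1+\mu)/2$.

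### 2.2 A Gaussian Approximation

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The letter $L$ denotes a fixed power of $\log n$, which may change between occurrences, and $\epsilon=L/\sqrt n$.

Polynomially many events that hold w.o.p. uniformly also hold together w.o.p. The variables whose expectations we take have polynomially bounded moments. By the Cauchy–Schwarz inequality, exceptional events therefore contribute negligibly to these expectations, and we use this without comment.

**Theorem 1** *Let $\zeta_a$ be at most $n$ independent centered random vectors of fixed dimension. Suppose that, uniformly in $a$, $\|\zeta_a\|\le L$ w.o.p. and $E\|\zeta_a\|^4$ is polynomially bounded. Then $\sum\zeta_a$ can be coupled with a centered Gaussian vector of the same covariance so that their distance is at most $L$ w.o.p. In particular, $\|\sum\zeta_a\|\le L\sqrt n$ w.o.p.*

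**Proof** For summands bounded by $K$, Zaitsev's theorem [17, Theorem 1.1], combined with Strassen's theorem, gives a coupling in which the distance exceeds $t$ with probability at most $C_1e^{-t/(C_2K)}$. The constants depend only on the dimension of the vectors. Truncate the summands at $L$, center them, and take $t=K\log^2n$. The resulting changes in the mean, the covariance and its square root are negligible. □

We write $\bar\Phi$ for the standard normal tail and $b=\sqrt{2\log M}$. Thus $\bar\Phi((t+o(1))b)=M^{-t^2+o(1)}$ for fixed $t>0$. Let $G_{(k)}$ be the $k$-th largest of $M-1$ independent standard normals, and put $g_k=EG_{(k)}$. If $M\bar\Phi(b_M)=1$, then $b_M/b\to1$ and

$$\big(b(G_{(k)}-b_M)\big)_{k\le l}\ \Rightarrow\ (-\log\Lambda_k)_{k\le l}, \tag{2}$$

where the $\Lambda_k$ are the arrival times of a unit Poisson process [9].

## 3 On Nearest Neighbor Distances and Hubs

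### 3.1 Distances

We have $\|x-y\|^2=\|x\|^2+n-\sqrt{(\mu+3)n}\,Z(x,y)$, where

$$Z(x,y)=\sqrt\kappa\,U(y)+\sqrt{1-\kappa}\,\frac{x^Ty}{\sqrt n},\qquad U(y)=\frac{n-\|y\|^2}{\sqrt{(\mu-1)n}}. \tag{3}$$

The neighbors of $x$ are thus the points with the largest scores $Z(x,\cdot)$.

Call $x$ *typical* if its coordinates are at most $\log n$ in absolute value and $|\|x\|^2-n|\le L\sqrt n$. All sample points are typical w.o.p. Fix a typical $x$, and write $Z=Z(x,X_2)$ and $U=U(X_2)$. By symmetry, $U$ and $x^TX_2$ are uncorrelated. Theorem 1 therefore gives standard normals $G,G'$, jointly Gaussian with correlation $\sqrt\kappa$, such that

$$|Z-G|+|U-G'|\le\epsilon\quad\text{w.o.p.} \tag{4}$$

Let $\bar F(z)=P(Z>z)$, which is continuous, and put

$$\pi_k(t)=(M-1)\binom{M-2}{k-1}t^{k-1}(1-t)^{M-1-k}\le M.$$

Conditioning on the point of rank $k$ gives

$$E[\psi(X_{N[1,k]})\mid X_1=x]=E[\pi_k(\bar F(Z))\psi(X_2)]. \tag{5}$$

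In the same way, $E[\pi_k(\bar\Phi(G))\psi(G)]=E\psi(G_{(k)})$.

**Theorem 2** *For any coupling with $G$ standard normal and $|Z-G|\le\epsilon$ w.o.p.,*

$$\pi_k(\bar F(Z))=(1+O(\epsilon))\,\pi_k(\bar\Phi(G))+\zeta,$$

*where $E\zeta^2$ is negligible, uniformly over typical $x$.*

**Proof** Up to negligible terms, $\bar\Phi(z+\epsilon)\le\bar F(z)\le\bar\Phi(z-\epsilon)$. Fix $A$ and consider the event $\{|G|\le Ab,\ |Z-G|\le\epsilon\}$. On it, $\bar\Phi(G)$ exceeds a fixed negative power of $n$. The normal hazard rate at $z$ is at most $1+|z|$, so $\bar F(Z)/\bar\Phi(G)=1+O(b\epsilon)$.

If $M\bar\Phi(G)\le\log^2n$, the ratio of the two values of $\pi_k$ is $1+O(b\epsilon\log^2n)$. Otherwise both values are negligible. One further logarithm absorbs the constants that depend on $A$. The complementary event has probability at most $2M^{-A^2}$ plus a negligible term. Since $\pi_k\le M$ and $A$ is arbitrary, the claim follows. □

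The next theorem shows that local averages are nearly affine in the mean squared distance. This is why extrapolation can work even though the neighbors are far away.

**Theorem 3** *For $k\le l$,*

$$E\delta_k=2n-\sqrt{(\mu+3)n}\,g_k+O(L),\qquad E\delta_l-E\delta_1=n^{1/2+o(1)}. \tag{6}$$

*Let $h(x,y)$ be a fixed function of the first $d$ coordinates of $x$ and $y$, of polynomial growth. Then*

$$Eh(X_1,X_{N[1,k]})=Eh(X_1,X_2)+\beta_h\Big(\frac{E\delta_k}n-2\Big)+O(L/n), \tag{7}$$

*where $\beta_h=E\,\mathrm{Cov}\big(h(X_1,X_2),\|X_1-X_2\|^2\mid X_1\big)/(\mu+3)$.*

**Proof** By (5) and Theorem 2, the score of the $k$-th neighbor of a typical $x$ has mean $g_k+O(\epsilon)$. This gives the first formula. By (2) and Fatou's lemma, $\liminf b(g_1-g_2)\ge1$. Also $g_1-g_l\le b$ for large $n$, and the second formula follows.

Split the coordinates into $J=\lfloor n/d\rfloor$ blocks of length $d$ and a remainder. Let $T(x,y)$ be the sum of $h$ over the $J$ blocks. Permuting coordinates does not change the neighbors, so the left side of (7) equals $ET(X_1,X_{N[1,k]})/J$.

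For fixed $x$, write

$$T(x,X_2)=t(x)+\lambda(x)Z+R,$$

where $R$ is centered and uncorrelated with $Z$. Here $\mathrm{Var}\,Z=1+O(\epsilon)$. Moreover, $-\sqrt{(\mu+3)n}\,\mathrm{Cov}(T,Z)$ is a sum over the blocks of $x$. For $x=X_1$, its terms are i.i.d. with mean $(\mu+3)\beta_h$. Hence, w.o.p. over $x$,

$$\lambda(x)=-J\beta_h\sqrt{(\mu+3)/n}+O(L).$$

For such a typical $x$, apply Theorem 1 to $(\sqrt nZ,R)$, which is a sum over independent blocks. We get $Z=G+O(\epsilon)$ and $R=R'+O(L)$ w.o.p. The centered Gaussian variables $G,R'$ are independent, and $|R'|\le L\sqrt n$ w.o.p. By Theorem 2,

$$E[\pi_k(\bar F(Z))R]=E[\pi_k(\bar\Phi(G))R']+O(L)=O(L).$$

The conditional mean of $T(x,X_{N[1,k]})$ is therefore $t(x)-J\beta_h\sqrt{(\mu+3)/n}\,g_k+O(L)$. Average over $x$, divide by $J$ and use (6). □

### 3.2 Hubs

Let $D_{j,k}=|\{i:N[i,k]=j\}|$ and $D_j=1+\sum_{k\le l}D_{j,k}$. Then $\sum_jD_j=(l+1)M$.

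**Theorem 4**

*(a) $ED_1^2\le M^{1-2\theta+o(1)}$.*

*(b) For some $\chi>0$, $P(\max_jD_j\le M^{1-\theta-\chi})\to1$.*

*(c) Let $F$ be the average over $i$ of a function of observation $i$ and its $l$ nearest neighbors. Suppose that this function has polynomially bounded moments and that, w.o.p., it is bounded by $K\ge1$ on all tuples of distinct observations. Then $\mathrm{Var}\,F\le K^2M^{-2\theta+o(1)}$.*

**Proof** Fix a small $\eta>0$. Given a typical $X_i$, the other points independently have score at least $(1-\eta)b$ with probability $M^{-(1-\eta)^2+o(1)}$. The expected number of such points is a positive power of $M$. Thus, w.o.p.,

$$Z(X_i,X_{N[i,k]})\ge(1-\eta)b\quad\text{for all }i\text{ and all }k\le l. \tag{8}$$

(a) Condition on typical $X_2,X_3$ with $|X_2^TX_3|\le L\sqrt n$. By (3), the sum $Z(X_2,X_1)+Z(X_3,X_1)$ is centered with variance $2+2\kappa+o(1)$. By Theorem 1, it exceeds $2(1-\eta)b$ with probability $M^{-2(1-\eta)^2/(1+\kappa)+o(1)}$. Together with (8), this bounds the probability that $X_1$ is a neighbor of both points. Summing over pairs,

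$$ED_1^2\le O(1)+M^{2-2(1-\eta)^2/(1+\kappa)+o(1)}.$$

Let $\eta\to0$ and note that $2-2/(1+\kappa)=1-2\theta$.

(b) By a union bound, $\max_jU(X_j)\le(1+\eta)b$ with probability tending to one. Fix a typical $X_j$ satisfying this bound. The event $Z(X_i,X_j)\ge(1-\eta)b$ then requires

$$\frac{X_i^TX_j}{\sqrt n}\ge\frac{1-\eta-(1+\eta)\sqrt\kappa}{\sqrt{1-\kappa}}\,b .$$

These events are independent over $i\ne j$. Each has probability $M^{-\nu+O(\eta)+o(1)}$, where $\nu=(1-\sqrt\kappa)/(1+\sqrt\kappa)<1$. By Chernoff's bound, at most $M^{1-\nu+O(\eta)}$ of them occur, w.o.p. The claim follows from (8), since $\nu/\theta=2(1+\kappa)/(1+\sqrt\kappa)^2>1$.

(c) Resampling observation $j$ changes at most $D_j+D_j'$ summands, where $D_j'$ refers to the new sample. The Efron–Stein inequality [15] gives $\mathrm{Var}\,F\le8K^2ED_1^2/M$ up to a negligible term. □

The lower bounds rest on the following converse. Hubs of different norms occupy the ranks $1,\dots,l$ in different proportions, so one set of weights cannot cancel them all.

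**Theorem 5** *For every $\eta>0$, with probability tending to one,*

$$\sum_{j=1}^M\Big(\sum_{k=1}^lc_k(1+D_{j,k})\Big)^2\ge\|c\|^2M^{2-2\theta-\eta}\quad\text{for all }c\in\mathbb R^l .$$

**Proof** For $u\in(\sqrt\kappa,1)$, put

$$H_u=\{j:U(X_j)\ge ub\},\qquad S_k(u)=\sum_{j\in H_u}D_{j,k},$$

$$\alpha(u)=\frac{(u-\sqrt\kappa)^2}{1-\kappa},\qquad s(u)=\frac{\sqrt\kappa(u-\sqrt\kappa)}{1-\kappa}\in(0,\tfrac12).$$

Then $E|H_u|=M^{1-u^2+o(1)}$ and $ES_k(u)=M\,P(N[1,k]\in H_u)$.

We first compute this probability. Define

$$q_\pm(z)=\bar\Phi\Big(\frac{ub\mp\epsilon-\sqrt\kappa z}{\sqrt{1-\kappa}}\Big),\qquad q_u=\bar\Phi\Big(\frac{ub-\sqrt\kappa b_M}{\sqrt{1-\kappa}}\Big)=M^{-\alpha(u)+o(1)}.$$

By (4), (5) and Theorem 2, the probability lies between $(1-o(1))Eq_-(G_{(k)})$ and $(1+o(1))Eq_+(G_{(k)})$, up to negligible terms.

The normal tail asymptotics give $q_\pm(b_M+t/b)/q_u\to e^{s(u)t}$, locally uniformly in $t$. Since $\bar\Phi$ is monotone and log-concave, for large $n$ this ratio is at most $2e^{\max(t,0)/2}$. Log-concavity also gives, for $t\ge0$,

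$$P\big(b(G_{(k)}-b_M)>t\big)\le M\bar\Phi(b_M+t/b)\le e^{-0.9t}.$$

The ratios $q_\pm(G_{(k)})/q_u$ are therefore uniformly integrable. With $\Gamma$ denoting Euler's function, (2) yields

$$\frac{ES_k(u)}{Mq_u}\to E\Lambda_k^{-s(u)}=\frac{\Gamma(k-s(u))}{\Gamma(k)}. \tag{9}$$

At $u_*=2\sqrt\kappa/(1+\kappa)\in(\sqrt\kappa,1)$, direct calculation gives

$$\alpha(u_*)=\frac{\kappa(1-\kappa)}{(1+\kappa)^2}<\min(\theta,u_*^2),\qquad 1+2\alpha(u_*)-u_*^2=2\theta .$$

Choose $l$ distinct values of $u$ so close to $u_*$ that $\alpha(u)<\min(\theta,u^2)$ and $1+2\alpha(u)-u^2<2\theta+\eta/2$.

By Theorem 4(c), $S_k(u)/M$ has standard deviation at most $M^{-\theta+o(1)}=o(q_u)$. Also $E|H_u|=o(Mq_u)$. Hence the $l\times l$ matrix with entries

$$\frac{|H_u|+S_k(u)}{Mq_u}$$

converges in probability to the matrix of limits in (9). That matrix is invertible. Indeed, $\Gamma(k-s)/\Gamma(1-s)$ is a polynomial in $s$ of degree exactly $k-1$, and the values $s(u)$ are distinct.

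There is thus a constant $c_0>0$ such that, with probability tending to one, every $c$ has a chosen $u$ with

$$\Big|\sum_{j\in H_u}\sum_kc_k(1+D_{j,k})\Big|\ge c_0\|c\|Mq_u .$$

By Markov's inequality, we may also assume $|H_u|\le M^{1-u^2+\eta/4}$ for all chosen $u$. By Cauchy–Schwarz, the sum in the theorem is then at least

$$\frac{c_0^2\|c\|^2M^2q_u^2}{|H_u|}\ge\|c\|^2M^{2-(1+2\alpha(u)-u^2)-\eta/4-o(1)},$$

which proves the claim. □

## 4 Estimators of Residual Variance

In both models, $\max_i|Y_i|\le L$ w.o.p. Also, w.o.p., all squared distances between distinct sample points are $2n+O(L\sqrt n)$. Theorem 4(c) gives

$$\mathrm{Var}\,\gamma_k\le M^{-2\theta+o(1)},\qquad \mathrm{Var}\,\delta_k\le nM^{-2\theta+o(1)}. \tag{10}$$

### 4.1 The 1-NN and Modified 1-NN Estimators

With polynomially many samples, these two estimators attribute all the variation of the output to noise.

**Theorem 6** *In model (M2), $\gamma_1$ and $\hat V_{\rm mod}$ converge in probability to $\mathrm{Var}\,Y_1$.*

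**Proof** We have $E\hat V_{\rm mod}=Ef(X_1,X_{N[1,1]},X_{N[1,2]})$, where

$$f(x,y,z)=(m(x)-m(y))(m(x)-m(z))+\sigma(x).$$

As in Theorem 3, we may replace $f$ by its average over the $J$ coordinate blocks. By Theorem 1, w.o.p. this average is $\mathrm{Var}\,Y_1+O(\epsilon)$ for all triples of distinct sample points at once. So $E\hat V_{\rm mod}\to\mathrm{Var}\,Y_1$, and the variance tends to zero by Theorem 4(c). The same argument applies to $\gamma_1$. □

### 4.2 The Gamma Test

In model (M2), write $(X,Y)$ for one observation and define

$$V^*=\mathrm{Var}\,Y-\frac{4\|E[YX]\|^2+\mathrm{Cov}\big((Y-EY)^2,\|X\|^2\big)}{\mu+3}. \tag{11}$$

Only the first $d$ coordinates contribute, so $V^*$ does not depend on $n$.

**Theorem 7** *Let $\eta>0$. Uniformly over model (M1),*

$$\hat V_\Gamma-V=O_P(\rho_nn^\eta).$$

*In model (M2),*

$$\hat V_\Gamma-V^*=O_P\big((\rho_n+n^{-1/2})n^\eta\big).$$

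**Proof** The $\delta_k$ increase with $k$. By (6) and (10), $\delta_l-\delta_1=n^{1/2+o_P(1)}$ and $\bar\delta/n\to2$ in probability. Hence (1) gives

$$\|c^*\|=n^{1/2+o_P(1)}. \tag{12}$$

In (M1), let $\Delta=X_1-X_{N[1,k]}$. Its law is invariant under permutations and sign changes of the coordinates, so $E\Delta\Delta^T=(E\delta_k/n)I$. Therefore

$$E\gamma_k=V+\frac{\|w\|^2}{2n}E\delta_k .$$

In (M2), we may assume $EY=0$. Apply (7) to

$$h(x,y)=\tfrac12\big[(m(x)-m(y))^2+\sigma(x)+\sigma(y)\big].$$

Here $Eh(X_1,X_2)=\mathrm{Var}\,Y$. For fixed $x$, the covariance that defines $\beta_h$ is

$$\mathrm{Cov}\Big(\tfrac12(m^2+\sigma)(X_2)-m(x)m(X_2),\ \|X_2\|^2-2x^TX_2\Big).$$

Its average over $x$ is $\frac12\mathrm{Cov}(Y^2,\|X\|^2)+2\|E[YX]\|^2$. Thus

$$E\gamma_k=V^*+\frac{\beta_h}nE\delta_k+O(L/n).$$

By (10), in both models $\gamma_k$ is an affine function of $\delta_k$ with the stated intercept, up to an error $O_P(M^{-\theta+o(1)})$. In (M2) there is an additional error $O(L/n)$. The weights $c^*$ reproduce the intercept exactly, and by (12) they multiply the errors by at most $n^{1/2+o_P(1)}$. □

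The term $\rho_n$ cannot be removed. For $c\in\mathbb R^l$, write $\sum_kc_k\gamma_k=\mathbf Y^TA_c\mathbf Y$. Here $\mathbf Y$ is the vector of outputs, $e_i$ are the unit vectors of $\mathbb R^M$, and

$$A_c=\frac1{2M}\sum_{k,i}c_k(e_i-e_{N[i,k]})(e_i-e_{N[i,k]})^T.$$

The diagonal entries are $\sum_kc_k(1+D_{j,k})/(2M)$. By Theorem 5, for each $\eta'>0$ and with probability tending to one,

$$\|A_c\|_F^2\ge\sum_j(A_c)_{jj}^2\ge\|c\|^2M^{-2\theta-2\eta'}\quad\text{for all }c. \tag{13}$$

**Theorem 8** *In either model, let the noise be Gaussian and $\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$. For every $\eta>0$ and every deterministic sequence $v_n$,*

$$P\big(|\hat V_\Gamma-v_n|\ge\rho_nn^{-\eta}\big)\to1 .$$

*In particular, $|\hat V_\Gamma|\to\infty$ in probability if $\tau<(1+\mu)/2$.*

**Proof** Given the inputs, $Q=\hat V_\Gamma-v_n$ is a quadratic polynomial in the $r_j$. The coefficient of $r_j^2-1$ in its Hermite expansion is $\sigma(X_j)(A_{c^*})_{jj}$. By (12) and (13), its conditional $L^2$ norm is at least $\rho_nn^{-\eta/2}$ with probability tending to one. The Carbery–Wright inequality [2] states that $P(|Q|\le t\|Q\|_2)\le C\sqrt t$ for quadratic polynomials in Gaussian variables. Take $t=n^{-\eta/2}$. □

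### 4.3 A Lower Bound for Every Extrapolation Rule

One might hope to repair the Gamma test by clipping it, changing its weights, or fitting a curve instead of a line. The next theorem covers all such rules, even if they use the entire input sample. Random Gaussian slopes are a standard device in lower bounds for linear models (compare [8]). The point here is that the hubs hide them.

**Theorem 9** *Let the noise be Gaussian, fix $\eta>0$, and put $a=\min(1,\rho_nn^{-\eta})$. Consider two hypotheses about the linear model:*

* *$P_0$: $w=0$ and $V=1$;*
* *$P_1$: $w\sim N(0,aI/n)$, independently of the inputs and noise, and $V=1-a$.*

*The total variation distance between the laws of $(X_1,\dots,X_M,\gamma_1,\dots,\gamma_l)$ under $P_0$ and $P_1$ tends to zero. Consequently, every estimator $\hat V$ that is a measurable function of these variables satisfies*

$$\liminf_{n\to\infty}\ \sup_{\rm (M1)}P\big(|\hat V-V|\ge a/2\big)\ge\tfrac12 .$$

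If $\tau<(1+\mu)/2$ and $\eta$ is small, then $a=1$ for large $n$. The two hypotheses are then pure noise and a noiseless linear function.

**Proof** The inputs have the same law under both hypotheses, so we condition on them. Then $\mathbf Y\sim N(0,\Sigma)$, with $\Sigma=I$ under $P_0$ and $\Sigma=I+B$ under $P_1$, where

$$B_{ij}=a\big(X_i^TX_j/n-1_{\{i=j\}}\big).$$

W.o.p., $\max|B_{ij}|\le a\epsilon\le LM^{-\theta}n^{-\eta}$.

Let $\|c\|=1$, $A=A_c$ and $p_j=lD_j/M$. The absolute values in row $j$ of $A$ sum to at most $p_j$. Hence $\pm A\preceq\Pi:=\mathrm{diag}(p_j)$. Also $\sum p_j=l(l+1)$.

Choose $\eta'>0$ with $M^{3\eta'}\le\min(M^\chi,n^\eta,n^{1/4})$ for large $n$. By Theorem 4, Markov's inequality and (13), with probability tending to one the inputs satisfy the bound on $B$ and

$$\max_jp_j\le lM^{-\theta-\chi},\qquad \sum_jp_j^2\le M^{-2\theta+\eta'},\qquad \inf_{\|c\|=1}\|A_c\|_F\ge M^{-\theta-\eta'}.$$

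Fix any sequence of such inputs. Uniformly in $c$ and under both hypotheses,

$$\begin{aligned}
|\mathrm{tr}(AB)|&\le a\epsilon\textstyle\sum p_j=o(\|A\|_F),\\
|\mathrm{tr}(ABAB)|&\le\big(a\epsilon\textstyle\sum p_j\big)^2=o(\|A\|_F^2),\\
|\mathrm{tr}(A^2B)|&\le a\epsilon\textstyle\sum p_j^2=o(\|A\|_F^2),\\
\|\Sigma^{1/2}A\Sigma^{1/2}\|_{\rm op}&\le\|\Pi^{1/2}\Sigma\Pi^{1/2}\|_{\rm op}\le\max p_j+a\epsilon\textstyle\sum p_j=o(\|A\|_F).
\end{aligned}$$

The form $\mathbf Y^TA\mathbf Y$ has mean $\mathrm{tr}(A\Sigma)$ and variance $2\,\mathrm{tr}(A\Sigma A\Sigma)$. Under both hypotheses, these are $\mathrm{tr}A+o(\|A\|_F)$ and $(2+o(1))\|A\|_F^2$.

Let $W$ be the vector $(\gamma_k)_{k\le l}$, standardized by its conditional mean and covariance under $P_0$. This covariance is invertible by (13). Diagonalizing the quadratic form shows that, under either hypothesis and for $t\in\mathbb R^l$,

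$$t^TW\overset d=o(\|t\|)+\sum_j\lambda_j(t)(z_j^2-1).$$

Here the $z_j$ are independent standard normals and the first term is deterministic. Uniformly in $t$,

$$\max_j|\lambda_j(t)|=o(\|t\|),\qquad 2\sum_j\lambda_j(t)^2=(1+o(1))\|t\|^2 .$$

The characteristic function of $W$ therefore converges pointwise to $e^{-\|t\|^2/2}$.

It remains to upgrade this to total variation. This step is a case of a theorem in [13], and we give a direct argument. Fix $\omega>0$ with $8l\omega^2<1$. For large $n$, we have $|\lambda_j(t)|\le\omega\|t\|$ and $\sum\lambda_j(t)^2\ge\|t\|^2/4$. By concavity of the logarithm,

$$\big|Ee^{it^TW}\big|=\prod_j\big(1+4\lambda_j(t)^2\big)^{-1/4}\le\big(1+4\omega^2\|t\|^2\big)^{-1/(16\omega^2)}.$$

The right side is integrable over $\mathbb R^l$. By dominated convergence, Fourier inversion and Scheffé's lemma, $W$ converges to $N(0,I)$ in total variation under both hypotheses. The sequence of admissible inputs was arbitrary, so the convergence is uniform over them. Averaging over the inputs proves the first claim.

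The events $\{|\hat V-1|<a/2\}$ and $\{|\hat V-(1-a)|<a/2\}$ are disjoint. Hence the two error probabilities sum to at least $1-o(1)$. Since $P_1(\|w\|>2)\to0$, the second claim follows. □

Theorems 7 and 9 match. Among these estimators, the optimal worst-case error in probability over (M1) with Gaussian noise is

$$\min\big(1,\ n^{1/2-\tau/(1+\mu)}\big)\,n^{o(1)}.$$

The ordinary Gamma test, clipped to $[0,1]$, attains it.

### 4.4 The Gamma Test with Normalized Inputs

To escape Theorem 9, one must compute different statistics from the outputs. Removing the norm is a familiar way to reduce hubs, and here it changes both the sample size requirement and the limit. Let $\tilde V_\Gamma$ be the Gamma test with neighbors and distances computed from $\sqrt nX_i/\|X_i\|$.

**Theorem 10** *In model (M2), for every $\eta>0$,*

$$\tilde V_\Gamma=\mathrm{Var}\,Y-\|E[YX]\|^2+O_P\big((\sqrt{n/M}+n^{-1/2})n^\eta\big).$$

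*For $\tau>1$, it therefore converges in probability to the mean squared error of the best affine predictor.*

**Proof** The squared distance is now $2n-2\sqrt n\,\tilde Z$, where $\tilde Z=\sqrt n\,x^Ty/(\|x\|\|y\|)$. For typical $x$ and $y=X_2$, this score has a continuous law and equals $x^Ty/\sqrt n+O(\epsilon)$ w.o.p. Thus (5) and Theorem 2 hold for $\tilde Z$.

In the proof of Theorem 3, regress $T$ on $x^Ty/\sqrt n$. This gives (6) and (7) with $\mu+3$ replaced by $4$ and with

$$\beta_h=\tfrac14E\,\mathrm{Cov}\big(h(X_1,X_2),-2X_1^TX_2\mid X_1\big).$$

In the proof of Theorem 4(a), the sum of the two scores is within $O(\epsilon)$ of a linear form of variance $2+o(1)$. So $ED_1^2\le M^{o(1)}$, and Theorem 4(c) and (10) hold with $\theta=1/2$.

For the function $h$ in Theorem 7, we now have $2\beta_h=\|E[YX]\|^2$. The rest of that proof is unchanged. The last claim holds because $X$ is centered with identity covariance. □

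## 5 Examples

The two input distributions used in [11] give the following exponents.

| Inputs | $\mu$ | $\kappa$ | Threshold for $M$ | Error exponent in (M1), Gaussian noise |
|---|---|---|---|---|
| Uniform on a cube | $9/5$ | $1/6$ | $n^{7/5}$ | $1/2-5\tau/14$ |
| Gaussian | $3$ | $1/3$ | $n^{2}$ | $1/2-\tau/4$ |

In the next two examples, $\tau$ is above the threshold.

### 5.1 A Linear Model with Heteroscedastic Noise

Let $m(x)=w^Tx$ in (M2). Since $\mathrm{Cov}((w^TX)^2,\|X\|^2)=(\mu-1)\|w\|^2$, formula (11) becomes

$$V^*=V-\frac{\mathrm{Cov}(\sigma(X),\|X\|^2)}{\mu+3}.$$

The Gamma test is thus consistent exactly when the noise variance is uncorrelated with the squared norm of the input. The normalized test is consistent for every $\sigma$ allowed in (M2). The 1-NN and modified 1-NN estimators both converge to $V+\|w\|^2$.

### 5.2 A Parity Function

Let $m(x)=x^{(1)}\cdots x^{(d)}$ with $d\ge2$, and let $\sigma$ be constant. Then $E[YX]=0$ and $\mathrm{Cov}(Y^2,\|X\|^2)=d(\mu-1)$, so

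$$V^*=V+1-\kappa d .$$

For noiseless data on the cube, the Gamma test converges to a negative number as soon as $d\ge7$. For Gaussian inputs, $d\ge4$ suffices.

## 6 Conclusion

For the product distributions considered here, the Gamma test can estimate the noise of a homoscedastic linear model from polynomially many samples. The modified 1-NN estimator cannot, even with one relevant input. The required exponent is $(1+\mu)/2$, and no other function of the inputs and of $\gamma_1,\dots,\gamma_l$ lowers it. For nonlinear or heteroscedastic models with a fixed number of relevant inputs, the test converges above the threshold to (11), which generally differs from the residual variance.

The results are asymptotic and determine exponents only. They leave open the critical case $\tau=(1+\mu)/2$, a growing number of neighbors, and dependent coordinates. The lower bound does not cover estimators that use other statistics of the outputs, such as the locally linear estimator in [11] or those in [5,8].
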